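# Combining Threshold Policies for Online Deadline Scheduling: Deterministic Ratio e/2 + o(1) with Long Lookahead or Long Deadlines

Claude

*Autonomous unpublished manuscript*

***Abstract* -- We study the online scheduling of weighted unit-length packets with deadlines, with the goal of maximizing weighted throughput. We give a rule that simulates one earliest-deadline-first policy for each weight threshold and combines their decisions. If a time slot may be shared among packets, the rule earns at least 2/e of the offline optimum on every arrival sequence. The constant 2/e is optimal for combining arbitrary threshold policies when deadlines are not disclosed. We then prove that long lookahead is worth exactly as much as time-sharing: as K → ∞, the best competitive ratio of a deterministic scheduler that sees arrivals K slots ahead converges to the best ratio of a time-sharing scheduler without lookahead. This gives deterministic ratio e/2 + o(1), where e/2 ≈ 1.359, for arbitrary weights and deadlines. The same ratio holds without lookahead as the shortest packet lifespan, or the number of servers, tends to infinity. For multiclass scheduling with a common lifespan d, we obtain deterministic ratio 50/39 + o(1) as d → ∞, where 50/39 ≈ 1.282.**

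## I. Introduction

Many control problems come with several simple policies, each suited to a different kind of input. Chang, Givan, and Chong (2004) introduced parallel rollout to combine such policies online, and proved that the combination does at least as well as each of its base policies. One of their examples is the scheduling of weighted packets with deadlines. There they combine a policy that favors heavy packets with one that favors urgent packets, and compare the result empirically with the offline optimum. Their theorem gives no bound relative to that optimum. This leaves two questions. How close to the offline optimum can a combination of simple policies be guaranteed to come? And how much does it help to predict the traffic over a finite horizon?

Competitive analysis gives partial answers. The optimal deterministic ratio for weighted throughput is the golden ratio φ ≈ 1.618 (Hajek, 2001; Veselý *et al.*, 2019). Ratio e/(e−1) ≈ 1.582 is achievable with time-sharing (Chin and Fung, 2003), with randomization, and deterministically in the limit of many servers (Chin *et al.*, 2006). The known lower bound in these three settings is 5/4. When all packets have the same lifespan d, the known ratios for general d are φ for deterministic policies (Li *et al.*, 2005) and 4/3 for randomized ones (Jeż, 2010). Böhm *et al.* (2016) showed that lookahead allows a deterministic ratio below φ when all lifespans are at most two. We know of no earlier result of that kind for unrestricted instances.

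We address both questions. First, we give a rule for combining *threshold policies*, each of which ignores the packets below some weight. Its guarantee is stated against the integral of their throughputs over all thresholds, a quantity that equals the offline optimum for suitable base policies. The rule earns a fraction 2/e of this integral by time-sharing, and no rule can guarantee more for arbitrary threshold policies with undisclosed deadlines.

Second, we identify the worst-case value of a perfect finite forecast. With lookahead K, any time-sharing policy can be turned into a deterministic policy that serves whole packets. The relative loss vanishes as K grows, uniformly over the number of classes, the weights, and the lifespans. Conversely, no finite lookahead beats time-sharing, even with randomization. Together, these results give deterministic ratio e/2 + o(1). They also show that the lower bound φ depends on the presence of short-lived packets.

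Running an unweighted algorithm at each weight threshold is a known device for weighted matching (Crouch and Stubbs, 2014), where a greedy merge loses a factor of about two. Our analysis divides the reward into a slot price and a packet surplus, as is usual in online matching (Devanur *et al.*, 2013). Our rounding uses the shifting idea of Hochbaum and Maass (1985).

Section II defines the problem. Section III describes and analyzes the combination rule, and Section IV converts time-sharing policies into deterministic ones. Section V treats problems without lookahead, including the multiclass scheduling problem, and Section VI concludes. Two proofs are given in the appendices.

## II. The Scheduling Problem

Time consists of slots $t=1,2,\dots$. An instance is a finite set of packets. Packet $p$ has a weight $w_p>0$ and a *window* $[r_p,d_p]$ of slots, from its release time to its deadline. Its *lifespan* is $d_p-r_p+1$. A schedule serves at most one packet per slot, serves each packet at most once and within its window, and earns the total weight served. We write OPT for the largest possible reward.

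A policy with *lookahead* $K$ knows, in slot $t$, all packets with $r_p\le t+K$. A *time-sharing policy* is deterministic and has no lookahead. In slot $t$ it chooses amounts $x_{p,t}\ge0$ for the packets whose windows contain $t$, subject to $\sum_p x_{p,t}\le1$ and $\sum_t x_{p,t}\le1$. It earns $\sum_{p,t}w_px_{p,t}$.

A policy is *$R$-competitive* if its expected reward is at least $\mathrm{OPT}/R$ on every fixed instance. Let $R_{\rm ts}$ be the infimum of such $R$ over time-sharing policies. Define $R_{\rm det}(K)$ and $R_{\rm rand}(K)$ likewise for deterministic and randomized policies with lookahead $K$.

We use König's theorem, the integrality of the bipartite matching polytope, and two other standard facts. First, *earliest deadline first* (EDF) serves the largest possible number of packets. This remains true if each slot has an arbitrary integer capacity. Second, the schedulable sets of packets form a matroid. Hence, if $\nu(\theta)$ is the largest number of packets of weight at least $\theta$ that can be scheduled, the greedy algorithm gives

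$$\mathrm{OPT}=\int_0^\infty \nu(\theta)\,d\theta. \tag{1}$$

We will also need to shorten long windows.

**Lemma 1:** *Let $a+a'<L$. Suppose $I'$ is obtained from $I$ by trimming some windows, each of length at least $L$, by at most $a$ slots at the start and $a'$ slots at the end. Then $\mathrm{OPT}(I')\ge(1-(a+a')/L)\,\mathrm{OPT}(I)$.*

**Proof:** Fix $\theta$ and consider only packets of weight at least $\theta$. Let $\nu'(\theta)$ be the analogue of $\nu(\theta)$ for $I'$. By König's theorem, $\nu'(\theta)=|E|+|Q|$ for a set $E$ of slots and a set $Q$ of packets such that every packet outside $Q$ has its $I'$-window inside $E$.

A maximal run of consecutive slots of $E$ that contains a trimmed window has length at least $L-a-a'$. Extend each such run by $a$ slots to the left and $a'$ to the right. The enlarged set has size at most $|E|L/(L-a-a')$, and it contains the original window of every packet outside $Q$. Thus $\nu(\theta)\le \nu'(\theta)L/(L-a-a')$. Integrating and using (1) proves the lemma. **Q.E.D.**

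## III. Combining Threshold Policies

### A. Threshold Policies

A *threshold family* consists of one deterministic online policy $\pi_\theta$ for each $\theta>0$, where $\pi_\theta$ serves only packets of weight at least $\theta$. Each policy is simulated on its own copy of the arrivals. We assume that the set of $\theta$ for which $\pi_\theta$ serves a given packet in a given slot is measurable. Let $N_\theta$ be the number of packets that $\pi_\theta$ serves.

In the main example, $\pi_\theta$ is EDF on the packets of weight at least $\theta$, with a fixed tie-breaking order. With $M$ weight classes, only $M$ simulations are needed. Here $N_\theta=\nu(\theta)$, so $\int N_\theta\,d\theta=\mathrm{OPT}$. Each layer of (1) can therefore be attained online. The difficulty is that different layers ask for different packets in the same slot.

### B. The Combination Rule

We divide each packet among the thresholds below its weight. Define

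$$u(\xi)=(1-\sqrt\xi)\,e^{\sqrt\xi},\qquad 0\le\xi<1. \tag{2}$$

This function decreases from 1 toward 0, with $u'(\xi)=-e^{\sqrt\xi}/2$. Regard packet $p$ as the interval $[0,1)$, and assign its point $\xi$ to the threshold $w_pu(\xi)$. In slot $t$ the rule does the following.

1. For each packet $p$, compute its *offer* $o_{p,t}$, the measure of the set of $\xi$ for which $\pi_{w_pu(\xi)}$ serves $p$ in slot $t$.
2. Accept offers in order of decreasing packet weight until the slot is full or no offer remains. The last offer may be accepted in part. The accepted amounts are the $x_{p,t}$.

Each base policy serves $p$ at most once, so $\sum_t o_{p,t}\le1$. The rule is therefore a valid time-sharing policy. It uses deadlines only through the decisions of the base policies.

### C. Analysis of the Rule

Define $g(v)=1$ for $0\le v\le1/e$, $g(v)=-ev\ln v$ for $1/e\le v\le1$, and $g(v)=0$ for $v\ge1$. Note that $0\le g\le1$.

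**Lemma 2:** *For all $\xi\in[0,1)$, $v\ge0$, and $y\ge0$,*

$$(1-u(\xi)v)^+\ge\frac2e\,|u'(\xi)|\,g(v)\qquad\text{and}\qquad\int_0^\infty\bigl(1-g(y/\theta)\bigr)\,d\theta=\frac e2\,y. \tag{3}$$

**Proof:** Put $s=1-\sqrt\xi$. Then $u(\xi)=se^{1-s}$ and $(2/e)|u'(\xi)|=e^{-s}$, so the first claim is $(e^s-esv)^+\ge g(v)$. This is trivial for $v\ge1$. For $v\le1/e$ it follows from $e^s-s\ge1$. For the remaining $v$, the tangent to the exponential function at $\ln(ev)$ gives $e^s\ge ev(s-\ln v)$, as required.

The second claim is trivial for $y=0$. For $y>0$, substituting $v=y/\theta$ turns the integral into

$$y\int_{1/e}^\infty\frac{1-g(v)}{v^2}\,dv=y\left(e+e\int_{1/e}^1\frac{\ln v}{v}\,dv\right)=\frac e2\,y.$$

**Q.E.D.**

**Theorem 1:** *For every threshold family and every instance, the combination rule earns at least $(2/e)\int_0^\infty N_\theta\,d\theta$. In particular, $R_{\rm ts}\le e/2$.*

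**Proof:** Fix a slot $t$. Let $\Theta_t$ be the set of thresholds whose policies serve a packet in this slot. If the offers total more than 1, let $y$ be the weight of the lightest packet that receives positive service. Otherwise let $y=0$. In both cases the reward in the slot equals

$$y+\sum_p o_{p,t}(w_p-y)^+. \tag{4}$$

Consider an offered point $\xi$ of packet $p$, and put $\theta=w_pu(\xi)$. By Lemma 2,

$$(w_p-y)^+=w_p\bigl(1-u(\xi)\,y/\theta\bigr)^+\ge\frac2e\,w_p|u'(\xi)|\,g(y/\theta).$$

Integrate over the offered points of $p$ and change variables from $\xi$ to $\theta$. Because $\pi_\theta$ can serve $p$ only if $\theta\le w_p$, the new domain is the entire set of thresholds that serve $p$ in slot $t$. These sets partition $\Theta_t$ as $p$ varies. Hence (4) is at least

$$y+\frac2e\int_{\Theta_t}g(y/\theta)\,d\theta\ \ge\ y+\frac2e\left(|\Theta_t|-\frac e2\,y\right)=\frac2e\,|\Theta_t|.$$

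Summing over $t$ proves the first claim, since $\sum_t|\Theta_t|=\int N_\theta\,d\theta$. The second follows by taking the EDF family and using (1). **Q.E.D.**

The constant is exact for rules that, like ours, have no direct access to deadlines.

**Theorem 2:** *Suppose that a rule sees, in each slot, the packets whose windows contain that slot, their weights, and the current decisions of a threshold family, but is not told any deadlines. For no $c>2/e$ can such a rule guarantee expected reward $c\int N_\theta\,d\theta$ for all families and instances, even with both time-sharing and randomization.*

The proof is in Appendix A. Theorem 2 does not give a lower bound on $R_{\rm ts}$, in whose definition deadlines are known.

## IV. From Time-Sharing to Deterministic Scheduling

### A. The Policy

We treat short-lived and long-lived packets differently. Short windows fit inside the lookahead, so their service can be rounded by solving a matching problem. Long windows may extend far beyond the lookahead. For those we round only the amount of service given to each weight, and let EDF choose the packets.

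Fix a time-sharing policy $T$ and an integer $n\ge8$. Set

$$\delta=1/n,\qquad b=\lceil20n^2\ln n\rceil,\qquad L=nb,\qquad K=2nL. \tag{5}$$

Divide time into *blocks* of $b$ slots, and group the blocks into *sections* of $L$ slots. A packet is *long* if its original lifespan exceeds $L$, and *short* otherwise.

*1) Simulation.* Trim each long window to the union of the blocks that it fully contains. Round every weight down to an integer power of $1+\delta$. Call the resulting instance $I'$, and simulate $T$ on it. No release time has moved earlier, so the simulation can be kept $K$ slots ahead. Below, weights and windows are those of $I'$.

*2) Tickets.* Let $V_j$ be the reward of $T$ in block $j$. Let $X_{j,w}$ be the amount of service that $T$ gives in that block to long packets of weight $w$. In block $j$, call a weight $w$ *light* if $w<\delta V_j/b$, *heavy* if $w>V_j/\delta$, and *medium* otherwise. The block receives $\lceil(1-\delta)X_{j,w}\rceil$ *tickets* for each medium weight $w$, and one further ticket called its *wildcard*.

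*3) Epochs.* The first epoch starts in slot 1. At the start of an epoch, inspect the next $2n$ sections. Among the last $n$ of them, choose one in which $T$ earns least, and call it the *gap*. The epoch ends with the gap, and the next epoch starts immediately afterward. Service that $T$ gives to short packets outside the gaps is called *retained*.

*4) Matching.* At the start of the epoch, form a bipartite graph. One side consists of the slots of the epoch. The other consists of its tickets and the short packets that have retained service in it. A ticket is adjacent to the slots of its block, and a packet to the slots in its window. Among matchings that cover all tickets, choose one that maximizes the weight of the matched short packets. We show below that such matchings exist.

*5) Service.* A slot matched to a short packet serves that packet. A slot matched to a ticket for weight $w$ serves the available long packet of weight $w$ with the earliest deadline, if there is one. A wildcard acts as a ticket for the largest weight among the available long packets. All other slots are idle.

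### B. Analysis of the Policy

**Theorem 3:** *The policy above is deterministic and uses lookahead $K=O(n^4\log n)$. If $T$ earns at least $\mathrm{OPT}(I')/R$ on $I'$, then the policy earns at least $(1-7/n)\,\mathrm{OPT}(I)/R$ on the original instance $I$.*

**Proof:** Let $V=\sum_jV_j$, and let $S$ be the part of $V$ earned from short packets. Let $G$ be the reward of our policy in the rounded weights. Its true reward is at least $G$.

*Short packets.* Let $J$ be the number of medium weights in a block. Since $\ln(1+\delta)\ge\delta/2$ and $bn^2\le n^6$,

$$J+1\le2+\frac{\ln(bn^2)}{\ln(1+\delta)}\le2+12n\ln n\le\delta b.$$

Thus block $j$ has at most $(1-\delta)\sum_wX_{j,w}+\delta b$ tickets.

Multiply the retained service of $T$ by $1-\delta$. This is a fractional matching that uses at most $(1-\delta)(b-\sum_wX_{j,w})$ units of capacity in block $j$. The remaining capacity therefore suffices to cover all of the block's tickets fractionally. The fractional matchings that cover all tickets form a face of the bipartite matching polytope, and this face has integral vertices. So the matching in Step 4 exists, and it earns at least $1-\delta$ times the retained reward of its epoch.

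Retained service in different epochs is separated by at least $L$ slots. A short packet therefore appears in at most one epoch's graph and is never served twice. The sets of $n$ candidate gaps of different epochs are disjoint, so $T$ earns at most $\delta V$ in all the gaps together. Our reward from short packets is consequently at least

$$(1-\delta)(S-\delta V). \tag{6}$$

*Long packets.* Call a block *rich* if its wildcard serves a packet of heavy weight. Such a packet weighs more than $V_j/\delta$, so the sum of $V_j$ over rich blocks is at most $\delta G$.

Fix a weight $w$. Call a block *good for $w$* if $w$ is medium in it, or if $w$ is heavy in it and the block is not rich. Long windows are unions of blocks. Hence our policy treats the long packets of weight $w$ by EDF on blocks, where the capacity $c_j$ of block $j$ is the number of its tickets that act for $w$.

If $w$ is heavy in a block that is not rich, then no long packet of weight $w$ is available in that block. We may raise its capacity to $b$ without changing the run of EDF. After this change, $c_j\ge(1-\delta)X_{j,w}$ in every good block. The service that $T$ gives these packets in good blocks, multiplied by $1-\delta$, is then a feasible fractional schedule for the capacities $c_j$. By integrality and the optimality of EDF, we serve at least

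$$(1-\delta)\sum_{j\text{ good for }w}X_{j,w}$$

long packets of weight $w$.

The service omitted from these sums is either given to light weights or given in rich blocks. Light weights earn at most $b\cdot\delta V_j/b=\delta V_j$ in block $j$. Multiplying by $w$ and summing, our reward from long packets is at least

$$(1-\delta)(V-S-\delta V-\delta G). \tag{7}$$

*Total.* Adding (6) and (7) gives $(1+\delta)G\ge(1-3\delta)V$, so $G\ge(1-4\delta)V$. By Lemma 1, trimming retains a fraction $1-2\delta$ of the optimum. Rounding the weights retains a fraction $1-\delta$. Hence $V\ge(1-3\delta)\,\mathrm{OPT}(I)/R$, and the theorem follows. **Q.E.D.**

### C. The Value of Lookahead

We can now prove the main result.

**Theorem 4:** *For arbitrary weights and deadlines, and every $K\ge0$,*

$$R_{\rm ts}\le R_{\rm rand}(K)\le R_{\rm det}(K).$$

*Moreover, as $K\to\infty$,*

$$R_{\rm det}(K)\le R_{\rm ts}+O\!\left((\log K/K)^{1/4}\right). \tag{8}$$

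*Thus both ratios converge to $R_{\rm ts}$, and this limit is at most $e/2$.*

**Proof:** For (8), apply Theorem 3 with the largest $n$ that the lookahead permits, and with time-sharing policies whose ratios approach $R_{\rm ts}$. The bound on the limit is Theorem 1. It remains to prove $R_{\rm ts}\le R_{\rm rand}(K)$.

Let $A$ be an $R$-competitive randomized policy with lookahead $K$, and fix $m>K$. Given an instance, replace slot $t$ by the $m$ slots $(t-1)m+1,\dots,tm$. Replace packet $p$ by $m$ copies with window

$$[(r_p-1)m+K+1,\ d_pm].$$

The optimum of the new instance is at least $(m-K)\,\mathrm{OPT}$.

Let $x_{p,t}$ be $1/m$ times the expected number of copies of $p$ that $A$ serves in the slots replacing $t$. Up to slot $tm$, policy $A$ sees only copies of packets with $r_p\le t$. So $x$ defines a time-sharing policy without lookahead, and it earns at least $(1-K/m)\,\mathrm{OPT}/R$. Letting $m\to\infty$ gives $R_{\rm ts}\le R$. **Q.E.D.**

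The policy achieving $e/2+o(1)$ is explicit: it uses the combination rule with the EDF family as $T$.

## V. Example Problems

### A. Long Deadlines and Many Servers

A scheduler can create its own lookahead by making packets wait briefly.

**Theorem 5:** *Consider policies without lookahead in either of two settings: (a) one server, with all lifespans at least a known number $m$; (b) $m$ servers, with arbitrary lifespans. In each setting, the optimal deterministic ratio and the optimal randomized ratio both converge to $R_{\rm ts}\le e/2$ as $m\to\infty$.*

**Proof:** In setting (a), postpone every release by $K=\lfloor m^{4/5}\rfloor$ slots and keep the deadlines. The postponed instance is known $K$ slots ahead. By Lemma 1, its optimum is at least $(1-K/m)\,\mathrm{OPT}$. Theorem 4 gives deterministic ratio $R_{\rm ts}+o(1)$. Setting (b) reduces to (a) by dividing each slot into $m$ consecutive single-server slots.

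For the lower bound in (a), use the expansion in the proof of Theorem 4 with $K=0$. All its lifespans are at least $m$. In (b), replace each packet by $m$ copies and divide the expected service by $m$. In both cases an $R$-competitive randomized policy yields an $R$-competitive time-sharing policy. **Q.E.D.**

### B. The Multiclass Scheduling Problem

In the scheduling example of Chang *et al.* (2004), every packet has the same lifespan $d$. Such instances are *agreeable*, meaning that $r_p<r_q$ implies $d_p\le d_q$. Appendix B proves the following lemma.

**Lemma 3:** *There is a time-sharing policy that is $50/39$-competitive on agreeable instances.*

**Theorem 6:** *For instances in which every packet has lifespan $d$, there is a deterministic policy without lookahead whose competitive ratio is $50/39+o(1)$ as $d\to\infty$. The error term does not depend on the number of classes or their weights.*

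**Proof:** Postpone releases by $\lfloor d^{4/5}\rfloor$ slots, as in Theorem 5. All lifespans remain equal. In Step 1 of Section IV.A, either no window is trimmed or all are. Trimming applies nondecreasing maps to the release times and to the deadlines, so $I'$ is agreeable. Now apply Theorem 3 to the policy of Lemma 3. **Q.E.D.**

The known lower bound for this problem tends to $5/4$ as $d\to\infty$, even for randomized policies (Chin *et al.*, 2006). Theorem 6 is asymptotically within 2.6% of it.

The theorem also gives parallel rollout a guarantee against the offline optimum. Chang *et al.* (2004, Theorem 1) prove that nonstationary parallel rollout, with exact policy values over a finite horizon, has expected reward at least that of each base policy. Take a traffic model whose arrivals do not depend on the scheduler and whose deadlines fall within the horizon. Include the arrival history in the state, and include the policy of Theorem 6 among the base policies, letting it idle if its chosen packet has already been served. Parallel rollout then earns at least $(0.78-o(1))\,E[\mathrm{OPT}]$, whatever the model and the other base policies may be.

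## VI. Conclusion

We have shown that threshold policies can be combined by time-sharing to earn a fraction $2/e$ of their integrated throughput, and that this fraction is optimal when deadlines are undisclosed. We have also shown that long lookahead, long lifespans, and many servers all lead to the same limiting competitive ratio, $R_{\rm ts}\le e/2$, and that randomization does not improve this limit.

We have not determined $R_{\rm ts}$, for which the known lower bound is $5/4$. Our deterministic bounds are asymptotic, and the parameters in (5) are far too large for practical use. Finding the smallest lookahead that beats φ on unrestricted instances is a natural next problem.

## APPENDIX A: Optimality of the Combination Rule

**Proof of Theorem 2:** We construct a random instance and a threshold family.

*The instance.* Fix $\varepsilon>0$ and integers $n,Z\ge1$, and let $q=e^{-\varepsilon}$. There are phases $j=1,\dots,n$. Phase $j$ has *price* $q^j$ and consists of $\lfloor Z/q^j\rfloor$ slots. Each of these slots has a *private* packet of weight $q^j$, live in that slot only.

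There are also classes $i=0,\dots,n-1$, where class $i$ has weight $q^i$. For $j>i$, put

$$m_{ij}=\lfloor Z/(q^i-q^j)\rfloor.$$

These numbers are positive and nonincreasing in $j$. Class $i$ consists of $m_{i,i+1}$ packets released at the start of phase $i+1$. At the start of each later phase $j$, a uniformly random subset of $m_{ij}$ of its live packets stays live, and the others expire. This choice takes no account of which packets have been served. All remaining packets expire after phase $n$.

*The reward of a rule.* Fix a class $i$, and let $X_j$ be the total service it receives in phase $j$. During that phase, the average cumulative service of its live packets rises by $X_j/m_{ij}$. Passing to a uniformly random subset preserves the expectation of this average, and the average never exceeds 1. Therefore

$$\sum_{j>i}\frac{E[X_j]}{m_{ij}}\le1,\qquad\text{and so}\qquad\sum_{j>i}(q^i-q^j)E[X_j]\le Z.$$

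The reward in a slot is at most its price plus the excess of the served weight over that price, counted in proportion to the service. Prices total at most $Z$ per phase, and expected excesses total at most $Z$ per class. Every rule therefore has expected reward at most

$$2nZ. \tag{9}$$

*The threshold family.* For $0<s<1$, define $v(s)=e^{s-1}$ and $\omega(s)=e^{s-1}/s$. The function $v$ is increasing, $\omega$ is decreasing, and $v<1<\omega$. Fix an integer $B\ge3$, and put $s_k=k/B$. For a threshold $\theta$ and $k=1,\dots,B-2$, let *band $k$* consist of

- the phases with prices in $[\theta v(s_k),\theta v(s_{k+1}))$, and
- the classes with weights in $[\theta\omega(s_{k+1}),\theta\omega(s_k))$.

When the price is at least $\theta$, policy $\pi_\theta$ serves the private packet. In a phase of band $k$, it serves the lowest-numbered live packet, from a class of band $k$, that it has not yet served. Otherwise it idles. These policies use no future information, so (9) applies.

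Consider $\theta\in[eq^n,1/B]$. All powers of $q$ in the ranges above then occur in the instance. A class of weight $w$ in band $k$ has at least $\lfloor Z/(w-\theta v(s_k))\rfloor$ packets that stay live throughout the band. Different bands use different classes. Hence $\pi_\theta$ either fills every slot of band $k$ or serves all these packets during it.

Multiply these two counts by $\varepsilon\theta/Z$. They are Riemann sums in the logarithms of the price and the weight. As $\varepsilon\to0$ and $Z\to\infty$, uniformly in $\theta$ and $n$, the scaled number of slots tends to $\int_{s_k}^{s_{k+1}}e^{1-s}ds$. The scaled lower bound on the number of packets tends to

$$\int_{s_k}^{s_{k+1}}\frac{(1-s)/s}{\omega(s)-v(s_k)}\,ds=\int_{s_k}^{s_{k+1}}e^{1-s}\,\frac{\omega(s)-v(s)}{\omega(s)-v(s_k)}\,ds. \tag{10}$$

The last fraction is at most 1, so (10) is the smaller limit. The fraction tends to 1 at each $s\in(0,1)$ as $B\to\infty$. By bounded convergence, the sum of (10) over $k$ tends to $e-1$. The scaled number of private packets served tends to $1-\theta\ge1-1/B$.

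Given $\gamma\in(0,1)$, we can therefore choose $B$, and then $\varepsilon$ and $Z$, so that $N_\theta\ge(e-\gamma)Z/(\varepsilon\theta)$ for every realization and all $\theta\in[eq^n,1/B]$. Integrating gives

$$\int_0^\infty N_\theta\,d\theta\ge(e-\gamma)Z\left(n-\frac{1+\ln B}{\varepsilon}\right).$$

Compare this with (9), and let $n\to\infty$ and then $\gamma\to0$. **Q.E.D.**

## APPENDIX B: Time-Sharing with Agreeable Deadlines

As in Li *et al.* (2005) and Jeż (2010), the policy considers only two packets in each slot. Here they are selected using labels that record the state of the threshold policies.

**Proof of Lemma 3:** Process packets in order of release, breaking ties by deadline. This is also an order of nondecreasing deadlines. Maintain a list of packets in this order, each with a label $\ell_p\in(0,w_p]$.

- When $p$ arrives in slot $t$, append it with label $w_p$. If the list now has more than $d_p-t+1$ entries, delete an entry with the smallest label.
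- After the arrivals, if the list is nonempty, let $a$ be its first entry and $h$ an entry with the largest label. Put $H_t=\ell_h$. Serve $a$ and $h$ as described below, replace $\ell_h$ by $\ell_a$, and remove $a$. If the list is empty, put $H_t=0$.

By induction, the $k$th entry in slot $t$ has deadline at least $t+k-1$. In particular, $a$ and $h$ may be served in that slot.

*The labels track the optimum.* Let $Q_\theta$ be the number of labels that are at least $\theta$. An arrival with $w_p\ge\theta$ changes $Q_\theta$ to $\min(Q_\theta+1,d_p-t+1)$. A lighter arrival leaves it unchanged. A service step removes the largest label from the multiset of labels, so it changes $Q_\theta$ to $(Q_\theta-1)^+$.

Thus $Q_\theta$ is the length of a first-in-first-out queue that admits a packet of weight at least $\theta$ exactly when the packet would be served by its deadline. For agreeable deadlines, this queue serves the same packets as EDF with ties broken in arrival order. So $H_t\ge\theta$ in exactly $\nu(\theta)$ slots, and (1) gives $\sum_tH_t=\mathrm{OPT}$.

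*The service.* Let $c=39/50$, $\beta=1-c$, and $f(z)=cz/(1-\beta z)$ for $z\in[0,1]$. Then $f(1)=1$ and $f(z)\ge cz$. We keep at least a fraction $f(\ell_p/w_p)$ of every listed packet unserved. It suffices to earn $cH_t$ in each slot.

If $h=a$, serve the amount $f(\ell_h/w_h)$, which earns at least $cH_t$. Otherwise scale weights so that $w_h=1$, and write $z=\ell_h$ and $s=\ell_a$, so that $0<s\le z\le1$. Put $D=(1-\beta z)(1-\beta s)$. Serve the amount

$$x=f(z)-f(s)=c(z-s)/D$$

of $h$, and the amount $\min\{1-x,f(s/w_a)\}$ of $a$. This preserves the invariant. Since $w_a\ge s$, the reward is at least

$$\min\{x+cs,\ x+(1-x)s\}.$$

The first expression is at least $cz$ because $D\le1$. For the second, use $1-\beta z\ge c\ge cz$, and put $\rho=s/z$, which is at least $s$. Then

$$\begin{aligned}
D\,[x+(1-x)s-cz]&=c(z-s)\,[\beta z(1-\beta s)-cs]+\beta sD\\
&\ge c\,[\beta z^2(1-\beta s)-cs(z-s)]\\
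&\ge cz^2\,[c\rho^2-(c+\beta^2)\rho+\beta].
\end{aligned}$$

The final quadratic is positive, because $(c+\beta^2)^2=0.68624656<0.6864=4c\beta$. The policy therefore earns at least $c\sum_tH_t=(39/50)\,\mathrm{OPT}$. **Q.E.D.**
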